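\documentclass{article}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Was}{\mathcal{W}_1}
\newcommand{\pool}{\mathcal{P}}
\newcommand{\Loss}{\mathcal{L}}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{Local-to-Global Error Bounds for the Patch-Based Wasserstein Loss in Shared Prior Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shared prior learning combines a supervised loss of weight $\alpha$ with a Wasserstein loss on image patches.
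We ask whether a small positive $\alpha$ enforces the reference patch statistics exactly, and we answer this question for the nonparametric mean-field problem.
For disjoint patches the answer is yes.
For overlapping patches it is no: at any fixed image size the worst-case mismatch is $\alpha^{2+o(1)}$, whatever the patch size.
Our main tool is an error bound that is uniform in the image size.
If the patch distribution of a random $d$-dimensional image is $\varepsilon$-close to that of a Gibbs prior with Lipschitz energy, then a change of at most $\varepsilon^{1/(d+1)-o(1)}$ per pixel makes the two distributions equal.
At fixed image size the exponent improves to $1/2$, which is optimal.
The proof combines the hypergraph removal lemma with an isoperimetric argument.
The upper bounds concern features that retain the patch mean, while the lower bound also covers mean-free features.
\end{abstract}

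\section{Introduction}
We consider the recovery of an image $y$ from a degraded observation $z$ by a learned reconstruction $X$.
In \emph{shared prior learning}, introduced by Pinetz, Kobler, Pock and Effland~\cite{PKPE}, the training objective is
\begin{equation}
\alpha\Loss(X)+(1-\alpha)\W(X).
\label{eq:objective}
\end{equation}
Here $\Loss$ is a supervised loss, and $\W$ is the $1$-Wasserstein distance between features of the overlapping patches of $X$ and features of clean reference patches.

The experiments in~\cite[Sections~2.3 and~5.2]{PKPE} show a plateau in $\alpha$.
The final Wasserstein distances for $\alpha=0$, $0.5$ and $0.9$ are almost equal, and the best reconstruction quality barely changes over a wide range of $\alpha$.
There is a natural candidate explanation.
For whole images, the $1$-Wasserstein distance is an \emph{exact penalty}: below a positive threshold for $\alpha$, every minimizer matches the reference distribution exactly.
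Is the patch-based loss an exact penalty too, and if not, by how much does it fail?

This is a local-to-global question.
An optimal transport plan tells each patch where to move, but overlapping patches give conflicting instructions to their common pixels.
We therefore have to bound the cost of \emph{repairing} a random image, that is, of changing it so that its patch distribution becomes exactly the reference one.
We obtain three results.
\begin{enumerate}
\item
A patch mismatch $\varepsilon$ can be repaired at cost $C\varepsilon^\theta$ per pixel for every $\theta<1/(d+1)$, where $d$ is the dimension of the pixel grid.
The exponent does not depend on the patch size, and $C$ does not depend on the image size.
If $C$ may depend on the image size, every $\theta<1/2$ is admissible.
\item
For two-dimensional images, minimizers of~\eqref{eq:objective} consequently have mismatch at most $\alpha^{3/2-o(1)}$ uniformly in the image size, and at most $\alpha^{2-o(1)}$ at fixed size.
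For disjoint patches, the mismatch vanishes for small $\alpha$.
\item
For overlapping patches, there is a training distribution whose minimizers have mismatch at least $c\alpha^2/\log^4(2/\alpha)$ for all $\alpha$.
This happens although its ground truth images have exactly the reference patch distribution.
\end{enumerate}
These statements concern the objective~\eqref{eq:objective} with unlimited data and unrestricted reconstructions. They do not concern a particular network.

Section~\ref{sec:meanfield} formulates the problem and the theorems.
Section~\ref{sec:discrete} treats finitely many gray values and contains the main argument, which Section~\ref{sec:continuous} transfers to continuous intensities.
The lower bound is constructed in Section~\ref{sec:sharp}.

\subsection{Related Work}
Distributional constraints on reconstructions are the subject of the perception--distortion tradeoff~\cite{BM}, and Wasserstein distances between patch distributions serve as priors in~\cite{HHR}.
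The passage from an error bound to exact penalization is classical~\cite{Cl}.
Exactness of a whole-image Wasserstein penalty appears in~\cite{WWYL}.
The gluing argument for disjoint marginals is also known, see the shadow construction of Eckstein and Nutz~\cite{EN}.

\medskip

Less is known for overlapping marginals.
Fan, Park and Xu~\cite{FPX} relax two overlapping marginals to Wasserstein balls and study continuity of the optimal value in the radii.
The closest work is that of Gladkov, Kolesnikov and Zimin~\cite{GKZ} on transport problems in which all marginals of a given order are prescribed.
They obtain integrable dual solutions when some feasible measure is comparable to a product, and bounded dual solutions for three variables with product marginals.
They also exhibit a Lipschitz cost whose dual solution jumps in a shared variable.
Section~\ref{sec:sharp} builds on this mechanism and on their use of signed extensions of marginals.
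The difficulty of realizing patch distributions by stationary fields is discussed in~\cite{GKLS}.

\medskip

On finite alphabets, the repair of almost $m$-wise independent distributions goes back to Alon, Goldreich and Mansour~\cite{AGM}; see~\cite{RX,OZ} and, recently,~\cite{ACLM,COX}.
These bounds grow with the number of variables and, where it is variable, with the alphabet size $q$.
For instance, \cite[Lemma~B.16]{ACLM} loses a factor $q^m$.
After rounding intensities to $q$ levels, such a factor leads to the Wasserstein exponent $1/(m+2)$ for patches of $m$ pixels.
For $6\times6$ patches this is $1/38$, compared with $1/3$ and $1/2$ here.
We know of no earlier bound whose exponent is independent of the patch size and whose constant is independent of the image size.

\subsection{Notation}
Fix a dimension $d$, a patch side $k$ and a stride $1\le s\le k$.
Images are elements of $[0,1]^V$, where $V=(\Z/L\Z)^d$ and $L\geq2k$ is a multiple of $s$.
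We set $n=|V|$ and $S_0=\{0,\dots,k-1\}^d$.
The \emph{patches} are the sets $S_0+i$ with $i\in\T\coloneqq s\Z^d/L\Z^d$, and $P_ix=(x_{v+i})_{v\in S_0}$.
The words \emph{translate} and \emph{invariant} refer to $\T$.
A \emph{face} is a nonempty subset of a patch, and $N(T)$ is the union of the patches that meet $T$.
Since $L\ge2k$, the translates of a face are distinct.

We write $x_T$ for a restriction, $\mu_T$ for a marginal, $\lambda$ for the uniform probability measure and $\I$ for an indicator.
Absolutely continuous measures are identified with their densities with respect to $\lambda$.

Let $\Lambda_j$ be the set of pixels within periodic $\ell^\infty$-distance $jk$ of the origin.
We fix $A,D\ge1$ such that
\begin{equation}
|\Lambda_j|\le Aj^D\qquad\text{for all }j\ge1.
\label{eq:growth}
\end{equation}
Two choices matter.
The pair $(A,D)=((3k)^d,d)$ is valid for all image sizes at once, and the pair $(A,D)=(n,1)$ is valid at a fixed size.
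Outside Section~\ref{sec:sharp}, the constants $c,C>0$ depend on the image size only through $A$ and $D$.

\subsection{Wasserstein distance and two tools}
We denote by $\Was$ the Wasserstein distance for the cost $\|x-x'\|_1$.
By Kantorovich duality, $\Was(\mu,\pi)$ is the supremum of $\int\psi\dx(\mu-\pi)$ over all $1$-Lipschitz $\psi$, and the same holds for other metrics~\cite{Vi}.

Every function $g$ on a finite product space has a \emph{Hoeffding decomposition}~\cite{Ho}
\[
g=\sum_Ug_U,\qquad g_U=\sum_{T\subset U}(-1)^{|U\setminus T|}\E_\lambda[g\mid x_T].
\]
It is the unique decomposition in which $g_U$ depends only on $x_U$ and has mean zero in each coordinate of $U$.
Clearly $\E_\lambda|g_U|\le2^{|U|}\E_\lambda|g|$.

We also use the removal lemma of Gowers and of Nagle, R\"odl, Schacht and Skokan, in the form given in~\cite[Theorem~1.13]{Tao}.

\begin{theorem}[Hypergraph removal]\label{thm:removal}
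For each $b$ there is a nondecreasing function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$ and the following property.
Consider a product of at most $b$ finite sets and a family of coordinate sets $e$ of equal positive cardinality.
Suppose that $E_e$ depends only on $x_e$ and that $\lambda(\bigcap_eE_e)\le\delta$.
Then there are sets $E'_e$ depending only on $x_e$ such that $\bigcap_eE_e'=\emptyset$ and $\lambda(E_e\setminus E_e')\le\omega(\delta)$ for all $e$.
\end{theorem}

\section{Nonparametric mean-field problems}\label{sec:meanfield}
In this section, we define the loss, state the error bound and apply it to shared prior learning.

\subsection{Patch-based Wasserstein loss and repair cost}
The reference images follow an energy-based prior
\begin{equation}
\nu(\mathrm{d}x)\propto e^{-\mathcal R(x)}\dx x\quad\text{on }[0,1]^V,\qquad|\mathcal R(x)-\mathcal R(x')|\le K\|x-x'\|_1.
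\label{eq:prior}
\end{equation}
A smooth convolutional regularizer with a bounded receptive field satisfies this with $K$ independent of the image size.
We assume neither convexity nor decay of correlations.

As in~\cite{PKPE}, patches from all positions are pooled and passed through a linear feature operator $\F$.
For an image distribution $\mu$, we set
\[
\pool\mu=\frac1{|\T|}\sum_{i\in\T}(P_i)_\#\mu,\qquad
\W(\mu)=\Was(\F_\#\pool\mu,\F_\#\pool\nu).
\]
The \emph{repair cost} per pixel is
\[
\rep(\mu)=\inf\{\tfrac1n\Was(\mu,\pi):\W(\pi)=0\}.
\]
The mean-subtraction and DCT operators of~\cite{PKPE} have the constant patches as their kernel.
Retaining the mean as one more feature makes them injective.

\begin{theorem}[Error bound]\label{thm:repair}
Let $\F$ be injective and $0<\theta<1/(D+1)$.
There is $C=C(d,k,K,\F,A,D,\theta)$ such that
\[
\rep(\mu)\le C\,\W(\mu)^\theta
\]
for every probability measure $\mu$ on $[0,1]^V$.
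If the patches are disjoint, i.e.~$s=k$, the bound holds with $\theta=1$.
\end{theorem}

The proof occupies Sections~\ref{sec:discrete} and~\ref{sec:continuous}.

\subsection{Dependence on the balance parameter}
Let $(\overline y,\overline z)$ be a supervised training pair and $\widehat z$ an observation without ground truth.
We assume that the law of $\overline z$ is at most $M$ times the law of $\widehat z$, so $M=1$ means that the degradation is synthesized perfectly.
A \emph{reconstruction} $X$ is any Markov kernel from observations to $[0,1]^V$.
It replaces the parametrized gradient flows of~\cite{PKPE} and is shared entirely by the two loss terms.
We set
\[
\Loss(X)=\E\,\ell(X(\overline z),\overline y),\qquad\W(X)=\W(\text{law of }X(\widehat z)),
\]
where $\ell$ is bounded and measurable with $|\ell(x,y)-\ell(x',y)|\le\frac1n\|x-x'\|_1$.
Both functionals are continuous on the compact set of kernels, viewed as Young measures, so~\eqref{eq:objective} has minimizers.
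The best loss under exact patch statistics is
\[
\Loss^\circ=\inf\{\Loss(X):\W(X)=0\}.
\]

\begin{theorem}[Approximate plateau]\label{thm:plateau}
Let $\F$ be injective and $0<\gamma<1/D$.
Every minimizer $X_\alpha$ of~\eqref{eq:objective} with $0<\alpha\le\frac12$ satisfies
\[
\W(X_\alpha)\le C\alpha^{1+\gamma},\qquad0\le\Loss^\circ-\Loss(X_\alpha)\le C\alpha^\gamma.
\]
If $s=k$, then $\W(X_\alpha)=0$ and $\Loss(X_\alpha)=\Loss^\circ$ for all $\alpha<c$.
The constants depend only on $d,k,K,\F,A,D,\gamma$ and $M$.
\end{theorem}
\begin{proof}
Let $\theta=\gamma/(1+\gamma)$.
Theorem~\ref{thm:repair} provides a kernel that repairs $X_\alpha(\widehat z)$ at cost at most $C\W(X_\alpha)^\theta$ per pixel.
Applied to $X_\alpha(\overline z)$, the same kernel costs at most $M$ times as much.
Hence $\Loss^\circ-\Loss(X_\alpha)\le C\W(X_\alpha)^\theta$.
By minimality,
\[
(1-\alpha)\W(X_\alpha)\le\alpha(\Loss^\circ-\Loss(X_\alpha))\le C\alpha\W(X_\alpha)^\theta,
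\]
and both estimates follow.
For $s=k$ we take $\theta=1$, which forces $\W(X_\alpha)=0$ as soon as $C\alpha<1-\alpha$.
\end{proof}

The next theorem shows that overlap destroys the exact plateau.
Its geometric hypothesis says that two neighboring patches share at least two pixels. For $d\ge2$, this just means $s<k$.

\begin{theorem}[No exact plateau]\label{thm:sharp}
Suppose that $(k-s)k^{d-1}\ge2$ and that the kernel of $\F$ contains only constant patches.
Let $\nu=\lambda$ and $\ell(x,y)=\frac1n\|x-y\|_1$.
For every image size there are $c>0$ and training data with $M=1$ such that all patches of $\overline y$ have the reference distribution and
\[
\W(X_\alpha)\ge\frac{c\,\alpha^2}{\log^4(2/\alpha)},\qquad
\Loss^\circ-\Loss(X_\alpha)\ge\frac{c\,\alpha}{\log^2(2/\alpha)}
\]
for every $\alpha\in(0,1)$ and every minimizer $X_\alpha$.
\end{theorem}

By the proof of Theorem~\ref{thm:plateau}, no exponent $\theta>1/2$ is then possible in Theorem~\ref{thm:repair}.
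Thus the thresholds for $\theta$ and $\gamma$ are optimal when $D=1$.
This covers images of any fixed size and signals of arbitrary length.

\section{Discretization of the repair problem}\label{sec:discrete}
In this section, pixels take values in a finite set $\Omega$, and $d_H$ is the Hamming distance on $\Omega^V$.
We assume that $\nu$ is invariant and that $\nu(x)\le e^K\nu(x')$ whenever $d_H(x,x')=1$.
Consequently,
\begin{equation}
e^{-K|T|}\lambda_T\le\nu(x_T\in\cdot\mid x_{T'})\le e^{K|T|}\lambda_T\qquad\text{for disjoint }T,T'\subset V.
\label{eq:energy}
\end{equation}
Let $\Pi$ be the set of probability measures $\pi$ with $\pi_S=\nu_S$ for every patch $S$.
No constant in this section depends on $\Omega$.

The dual variable of the constraint $\pi\in\Pi$ is a sum of patch functions, that is, a patch-based regularizer.
Its nonconstant Hoeffding components are indexed by faces.

\begin{theorem}[Integrability of dual regularizers]\label{thm:moments}
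Let $p>1$ with $(D-1)(p-1)<1$.
Let $\Phi(x)=\sum_{i\in\T}f(P_ix)$ have Hoeffding components $\phi_U$.
Suppose that some invariant $\pi\in\Pi$ satisfies
\begin{equation}
\Phi(x)\le\Phi(x')+d_H(x,x')\qquad\text{for all }x\in\operatorname{supp}\pi,\ x'\in\Omega^V.
\label{eq:ground}
\end{equation}
Then $\|\phi_U\|_{L^p(\lambda)}\le C(d,k,K,A,D,p)$ for every face $U$.
\end{theorem}

We first deduce a linear error bound and then prove Theorem~\ref{thm:moments}.

\begin{theorem}[Discrete error bound]\label{thm:discrete}
Let $r\in(D,\infty)$.
Every invariant probability measure $\mu$ on $\Omega^V$ can be coupled with some $\pi\in\Pi$ so that
\[
\tfrac1n\E\,d_H\le C(d,k,K,A,D,r)\,\|\mu_{S_0}-\nu_{S_0}\|_{L^r(\lambda)}.
\]
\end{theorem}
\begin{proof}
By Kantorovich duality and the minimax theorem, the least expected Hamming distance equals
\[
\max_\psi\Big(\int\psi\dx\mu-\max_{\pi\in\Pi}\int\psi\dx\pi\Big),
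\]
where $\psi$ is $1$-Lipschitz for $d_H$.
The bracket is concave and invariant in $\psi$, so there is an invariant maximizer.
By linear programming duality, the inner maximum equals the minimum of $\int\Phi\dx\nu$ over all sums of patch functions $\Phi\ge\psi$.
After averaging, the optimal $\pi$ and $\Phi$ are invariant, and $\Phi$ has the form $\sum_if(P_ix)$.
Complementary slackness gives $\Phi=\psi$ on $\operatorname{supp}\pi$, which implies~\eqref{eq:ground}.

The conjugate exponent $p$ of $r$ satisfies $(D-1)(p-1)<1$, and there are at most $Cn$ faces.
By Theorem~\ref{thm:moments} and H\"older's inequality, the bracket is at most
\[
\int\Phi\dx(\mu-\nu)=\sum_U\int\phi_U\dx(\mu_U-\nu_U)\le Cn\|\mu_{S_0}-\nu_{S_0}\|_{L^r(\lambda)}.\qedhere
\]
\end{proof}

The idea behind Theorem~\ref{thm:moments} is as follows.
Large values of the components are triggered by rare patterns.
The total contribution of a minimal rare pattern is essentially nonnegative and has positive mean.
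By~\eqref{eq:ground}, a positive contribution must be balanced on the boundary of every surrounding box.
This requires more large values than an $L^p$ tail can supply.

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Throughout, $T,T',U$ denote faces.
Each pixel lies in at most $C$ faces, and $|N(T)|\le C$.

\paragraph{Step 1: first moments.}
Fix $U$ and put $\Lambda=N(U)$.
A greedy choice yields at least $cn$ translates $\Lambda+i$ such that no patch meets two of them.
Let $\Delta_i(x)\ge0$ be the decrease of $\Phi(x)$ obtained by minimizing over the pixels in $\Lambda+i$.
These minimizations do not interact, so $\Phi(x)-\sum_i\Delta_i(x)\ge\min\Phi$.
By~\eqref{eq:ground}, $\E_\nu\Phi=\E_\pi\Phi\le\min\Phi+n$.
Invariance therefore gives $\E_\nu\Delta_0\le C$.

By~\eqref{eq:energy}, the pixels outside $\Lambda$ can be fixed so that the uniform average of $\Delta_0$ over $x_\Lambda$ is at most $C$.
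As a function of $x_\Lambda$, $\Delta_0$ differs from $\Phi$ by a constant.
Its Hoeffding component at $U$ is $\phi_U$, since every face containing $U$ lies in $\Lambda$.
Hence $\E_\lambda|\phi_U|\le C$.

\paragraph{Step 2: normalization.}
Define
\[
a_T(x_T)=\sum_{U\supset T}\E_\lambda[\,|\phi_U|\mid x_T],\qquad G_T=\sum_{U\supset T}\phi_U.
\]
Then $|\phi_T|\le a_T$, and independence under $\lambda$ gives
\begin{equation}
\E_\lambda[a_{T'}\mid x_T]\le a_{T\cap T'}\qquad\text{if }T\cap T'\ne\emptyset.
\label{eq:tower}
\end{equation}
We may assume that $\Phi$ is not constant.
Since $\Omega$ is finite, $t^p\max_T\lambda(a_T\ge t)$ attains its maximum at some $t_0>0$, and this maximum is at most $t_0^p$.
It suffices to bound $t_0$.
Indeed, this gives a weak $L^p$ bound for every $p$ in an open range, and hence the strong bounds.

Suppose that $t_0\to\infty$ along a sequence of instances with the same $d,k,K,A,D,p$.
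The symbol $o(\cdot)$ and the word ``eventually'' refer to this sequence and are uniform in faces and configurations.
Divide $\Phi$ by $t_0$ and then set $\epsilon=\max_T\lambda(a_T\ge1)>0$.
Now
\begin{gather}
\lambda(a_T\ge t)\le\epsilon t^{-p}\quad\text{for all }t>0,\qquad\E_\lambda a_T=o(1),\label{eq:tail}\\
\Phi(x)\le\Phi(x')+o(1)\,d_H(x,x')\quad\text{for }x\in\operatorname{supp}\pi.\label{eq:ground2}
\end{gather}
Since $\pi_U=\nu_U\le C\lambda_U$ and $p>1$, integration of~\eqref{eq:tail} gives
\begin{equation}
\E_\pi\big[|\phi_U|\,\I_{\{|\phi_U|>\tau\}}\big]\le C\epsilon\tau^{1-p}\qquad\text{for all }\tau>0.
\label{eq:ui}
\end{equation}
We shall prove that
\begin{equation}
\lambda(a_T\ge\sigma)=o(\epsilon)\qquad\text{for each fixed }\sigma>0.
\label{eq:goal}
\end{equation}
For $\sigma=1$, this contradicts the definition of $\epsilon$.

\paragraph{Step 3: positivity under the uniform measure.}
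Call $T$ \emph{$u$-clean} at $x$ if $a_{T'}(x)\le u$ for all faces $T'\subsetneq T$.
This property depends only on $x_T$.
We claim that it implies
\begin{equation}
\E_\lambda[G_T^-\mid x_T]\le Cu+o(1),\qquad\E_\nu[G_T\mid x_T]\ge c_1a_T-Cu-o(1),
\label{eq:positive}
\end{equation}
where $G_T^-$ is the negative part and $c_1\in(0,1]$ is a constant.

Let $\Lambda=N(T)$ and draw $x^\circ\sim\pi$.
Extend the given $x_T$ by independent uniform values on $\Lambda\setminus T$ and by $x^\circ$ outside $\Lambda$.
By~\eqref{eq:ground2},
\[
-o(1)\le\Phi(x)-\Phi(x^\circ)=G_T(x)+\sum_{U\cap\Lambda\ne\emptyset,\ U\not\supset T}\phi_U(x)-\sum_{U\cap\Lambda\ne\emptyset}\phi_U(x^\circ).
\]
If a face $U$ in the first sum meets $T$, then $U\subset\Lambda$ and $\E|\phi_U(x)|\le a_{U\cap T}\le u$.
In all other terms of the two sums, the argument has a bounded density, so their absolute means are $o(1)$.
Since $G_T$ depends only on $x_\Lambda$, the first inequality in~\eqref{eq:positive} follows.

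For fixed $x_T$, the functions $\phi_U(x_T,\cdot)$ with $U\supset T$ are the Hoeffding components of $G_T(x_T,\cdot)$.
Thus $a_T\le C\,\E_\lambda[\,|G_T|\mid x_T]$.
Applying~\eqref{eq:energy} to the positive and negative parts of $G_T$ gives the second inequality.

\paragraph{Step 4: positivity under $\pi$.}
For $0<u'<u$, call $T$ \emph{$(u,u')$-critical} at $x$ if $a_T(x)>u$ and $T$ is $u'$-clean.
Given $u,\eta>0$, we claim that for sufficiently small $u'$ we eventually have
\begin{align}
\pi(T\text{ and }T'\text{ are critical})&\le\eta\epsilon\qquad\text{if }T\ne T'\text{ and }T\cup T'\text{ is a face},\label{eq:two}\\
\pi(T\text{ is critical and }G_T<-\eta)&\le\eta\epsilon.\label{eq:negative}
\end{align}
The event in~\eqref{eq:two} is empty if one face contains the other.
Otherwise, whenever $T$ is critical, \eqref{eq:tower} and~\eqref{eq:tail} give $\lambda(a_{T'}>u\mid x_T)\le(u'+o(1))/u$.
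The event depends only on $x_{T\cup T'}$, so its $\pi$-measure is at most $C\epsilon u^{-p-1}(u'+o(1))$.
This proves~\eqref{eq:two}.

If $T$ is a whole patch, then $G_T$ depends only on $x_T$, and~\eqref{eq:negative} follows from~\eqref{eq:positive}.
Otherwise, use~\eqref{eq:tail} to choose $H=H(\eta)$ such that
\[
\pi(|\phi_U|>H\text{ for some }U\supset T)\le\eta\epsilon/2.
\]
Fix a critical value of $x_T$.
Partition $[-H,H]$ into intervals of length at most $\eta/(2C_0)$, where $C_0$ bounds the number of faces containing $T$.
Prescribing one interval for each $\phi_U(x_T,\cdot)$, $U\supset T$, defines a \emph{cell} in $\Omega^{N(T)\setminus T}$.
The number of cells is bounded in terms of $\eta$.
Each cell is an intersection of sets $E_S$, one for each patch $S\supset T$, where $E_S$ depends only on $x_{S\setminus T}$.

If a cell meets $\{G_T<-\eta\}$, then $G_T<-\eta/2$ on all of it.
By~\eqref{eq:positive}, its uniform measure is eventually at most $Cu'/\eta$.
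Theorem~\ref{thm:removal} covers this cell by the sets $E_S\setminus E_S'$, each of uniform measure at most $\omega(Cu'/\eta)$.
The conditional law of $x_{S\setminus T}$ given $x_T$ is the same under $\pi$ and $\nu$.
By~\eqref{eq:energy}, the cell therefore has $\pi(\cdot\mid x_T)$-measure at most $C\omega(Cu'/\eta)$.
We sum over these cells and use $\pi(a_T>u)\le C\epsilon u^{-p}$.
For small $u'$ the result is at most $\eta\epsilon/2$, which proves~\eqref{eq:negative}.

\paragraph{Step 5: isoperimetry.}
Given $\sigma,\eta>0$, we claim that there is $u>0$ such that eventually
\begin{equation}
\pi(T\text{ is $u$-clean},\ a_T\ge\sigma,\ G_T\ge\sigma)\le\eta\epsilon.
\label{eq:rare}
\end{equation}
Let $R\ge2$ be an integer, and let $\mathcal K$ be the set of faces contained in $\Lambda_{2R+1}$.
It includes all faces that meet $\Lambda_{2R}$.
By~\eqref{eq:growth}, $|\mathcal K|\le J\coloneqq\lceil CR^D\rceil$.
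The side lengths of $\Lambda_{R-1}$ and $\Lambda_{2R+1}$ are comparable, so at least $c|\mathcal K|$ translates of $T$ lie in $\Lambda_R$.

Let $0<\eta_1\le\sigma/(16J)$.
Choose successively $\eta_1=u_0>u_1>\dots>u_{J+1}\eqqcolon u$ so that Step~4 applies to each pair $(u_l,u_{l+1})$ with tolerance $\eta_1$.
Let $Z$ be the union of the events in~\eqref{eq:two} and~\eqref{eq:negative} over these pairs and all faces in $\mathcal K$.
Eventually $\pi(Z)\le4J^3\eta_1\epsilon$.

Fix $x\in\operatorname{supp}\pi\setminus Z$.
One of the $J+1$ intervals $(u_{l+1},u_l]$ contains none of the numbers $a_U(x)$, $U\in\mathcal K$.
We use this pair to define criticality.
If $U\in\mathcal K$ and $a_U>u_l$, then a minimal subface of $U$ with this property is critical.
Hence a face $U\in\mathcal K$ without a critical subface has $|\phi_U|\le\eta_1$.
Since $x\notin Z$, no face in $\mathcal K$ has two critical subfaces, and every critical $T'\in\mathcal K$ has $G_{T'}\ge-\eta_1$.

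For $R<j\le2R$, average~\eqref{eq:ground2} over all $x'$ that agree with $x$ outside $\Lambda_j$.
Every component that meets $\Lambda_j$ averages to zero, so
\[
\sum_{U\cap\Lambda_j\ne\emptyset}\phi_U(x)\le o(1).
\]
We group this sum by critical subfaces.
A critical face $T'$ that meets $\Lambda_j$ contributes exactly $G_{T'}(x)$.
If the critical subface of $U$ misses $\Lambda_j$, then $U$ \emph{crosses} $\Lambda_j$, meaning that it meets both $\Lambda_j$ and its complement.
The remaining faces contribute at most $J\eta_1$ in absolute value.

Let $Y(x)$ count the translates of $T$ in $\Lambda_R$ at which the event in~\eqref{eq:rare} occurs.
All of them are critical, and therefore
\[
\sigma Y(x)\le\sum_{U\text{ crosses }\Lambda_j}|\phi_U(x)|+2J\eta_1+o(1).
\]
A face has diameter less than $k$, so it crosses at most one $\Lambda_j$.
Averaging over $j$, we eventually get
\[
\sigma Y\le\frac1R\sum_{U\in\mathcal K}|\phi_U|+\frac\sigma4.
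\]
Put $\tau=\sigma R/(4J)$.
The terms with $|\phi_U|\le\tau$ contribute at most $\sigma/4$ to the right-hand side.
Since $Y$ is a nonnegative integer, it follows that
\[
\frac\sigma2Y\le\frac1R\sum_{U\in\mathcal K}|\phi_U|\,\I_{\{|\phi_U|>\tau\}}\qquad\text{on }\operatorname{supp}\pi\setminus Z.
\]
We integrate, apply~\eqref{eq:ui} and divide by the number of translates.
By invariance, the probability in~\eqref{eq:rare} is at most
\[
\pi(Z)+\frac{C\epsilon\tau^{1-p}}{\sigma R}\le\Big(4J^3\eta_1+C\sigma^{-p}R^{(D-1)(p-1)-1}\Big)\epsilon.
\]
The exponent of $R$ is negative.
Choosing first $R$ large and then $\eta_1$ small proves~\eqref{eq:rare}.

\paragraph{Step 6: induction on the size of the face.}
We prove~\eqref{eq:goal} by induction on $|T|$.
Fix $\sigma,\eta>0$ and put $\sigma'=c_1\sigma/3$.
Choose $u$ so that~\eqref{eq:rare} holds for $\sigma'$ and $\eta$.
Decreasing $u$ only shrinks that event, so we may also assume $Cu\le\sigma'/2$ in~\eqref{eq:positive}.
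Let $B=\{a_T\ge\sigma,\ T\text{ is $u$-clean}\}$.
The induction hypothesis gives $\lambda(a_T\ge\sigma)\le\lambda(B)+o(\epsilon)$.
This also holds for $|T|=1$, where cleanness is vacuous.

For $U\supset T$, the function $\I_B\phi_U$ depends only on $x_U$.
Hence, by~\eqref{eq:positive}, eventually
\[
\int_BG_T\dx\pi=\int_BG_T\dx\nu\ge2\sigma'\nu(B)=2\sigma'\pi(B).
\]
On the other hand, $\pi(B\cap\{G_T\ge\sigma'\})\le\eta\epsilon$.
Together with~\eqref{eq:ui} for $\tau=\eta^{-1/p}$, this yields
\[
\int_BG_T\dx\pi\le\sigma'\pi(B)+C\epsilon\eta^{1-1/p}.
\]
Thus $\lambda(B)\le C\pi(B)\le C\epsilon\eta^{1-1/p}/\sigma$.
Since $\eta$ is arbitrary, \eqref{eq:goal} follows.
\end{proof}

\section{Passage to continuous intensities}\label{sec:continuous}
In this section, we prove Theorem~\ref{thm:repair}.
The main task is to turn a small Wasserstein error into a small $L^r$ error.

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
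Put $\varepsilon=\Was(\pool\mu,\pool\nu)$.
Since $\F$ is injective, $\varepsilon\le C\W(\mu)$.
If $s=k$, disintegrate an optimal coupling of $\pool\mu$ and $\pool\nu$, and apply the resulting kernel to each patch.
This repairs $\mu$ at cost $\varepsilon/k^d$ per pixel.
In the general case we may assume $0<\varepsilon\le1$, because $\rep\le1$.
We set $r=1/\theta-1>D$.

\paragraph{Symmetrization.}
Averaging $\nu$ over translations preserves $\pool\nu$ and~\eqref{eq:prior}, so we may assume that $\nu$ is invariant.
Suppose that a kernel repairs the translation average of $\mu$.
We can then translate a sample of $\mu$ at random, apply the kernel and translate back.
Translations do not change the collection of patches of an image, so this repairs $\mu$ at the same cost.
We may therefore assume that $\mu$ is invariant too.

\paragraph{Quantization.}
For every invariant $\mu'$ whose patch marginal has a density,
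\begin{equation}
\rep(\mu')\le C\|\mu'_{S_0}-\nu_{S_0}\|_{L^r}.
\label{eq:Lr}
\end{equation}
To see this, divide $[0,1]$ into $q$ equal intervals.
The quantized $\nu$ satisfies the assumptions of Section~\ref{sec:discrete} with the same $K$, and quantization does not increase the $L^r$ norm.
Apply Theorem~\ref{thm:discrete} and spread the resulting measure uniformly over the quantization cells.
Its distance from $\mu'$ per pixel is at most the right-hand side of~\eqref{eq:Lr} plus $1/q$.
Any weak limit point as $q\to\infty$ has the patch marginals of $\nu$.

\paragraph{Smoothing.}
Let $0<\delta\le1$.
Add independent uniform noise on $[-\delta,\delta]$ to all pixels and reflect at $0$ and $1$.
This kernel has a symmetric density and moves each pixel by at most $\delta$.
Its output laws for two patches $x,x'$ differ by at most $\|x-x'\|_1/\delta$ in $L^1$.
By~\eqref{eq:prior}, the density $\nu_{S_0}$ is bounded and Lipschitz, with constants depending only on $d,k,K$.
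The smoothed patch densities $g$ of $\mu$ and $g'$ of $\nu$ therefore satisfy
\[
\|g-g'\|_{L^1}\le\eta\coloneqq\varepsilon/\delta,\qquad g'\le C_1,\qquad\|g'-\nu_{S_0}\|_{L^\infty}\le C\delta.
\]

\paragraph{Trimming.}
Draw $x$ from the smoothed $\mu$, and call the patch $S_0+i$ \emph{bad} if $g(P_ix)>2C_1$.
On $\{g>2C_1\}$ we have $g\le2(g-g')$, so a given patch is bad with probability at most $2\eta$.
Replace all pixels of bad patches by independent uniform values, and call the resulting invariant law $\mu'$.
A given patch is changed with probability at most $C\eta$.
Hence
\[
\tfrac1n\Was(\mu,\mu')\le\delta+C\eta,\qquad\|\mu'_{S_0}-g'\|_{L^1}\le C\eta.
\]
Moreover, $\mu'_{S_0}$ has a bounded density.
Indeed, decompose it according to the set $T\subset S_0$ of retained pixels.
The part with $T=\emptyset$ has density at most $1$.
If $T\ne\emptyset$, then $S_0$ is not bad, so the corresponding part has density at most $2C_1$.

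By interpolation, $\|\mu'_{S_0}-\nu_{S_0}\|_{L^r}\le C(\eta^{1/r}+\delta)$.
Now~\eqref{eq:Lr} gives $\rep(\mu)\le C(\delta+\eta+\eta^{1/r})$.
The choice $\delta=\varepsilon^{1/(r+1)}=\varepsilon^\theta$ completes the proof.
\end{proof}

\section{Sharpness for overlapping patches}\label{sec:sharp}
In this section, we prove Theorem~\ref{thm:sharp}.
Constants may now depend on the image size.
We construct images in which two pixels that share no patch are copies of each other.
We then perturb one copy by an amount that oscillates with the pixels in between.
The patch distributions barely notice this perturbation, but it cannot be removed cheaply.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\mathbf e$ be the first unit vector, $S=S_0$ and $S'=S+s\mathbf e$.
Then $S'\setminus S=(S\setminus S')+k\mathbf e$.
Since $L\ge2k$, no patch contains both a pixel $v$ and $v+k\mathbf e$, and $S\cup S'$ contains no third patch.
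Fix distinct $v_0,v_1\in S\cap S'$ and $a\in S\setminus S'$, and put $b=a+k\mathbf e$.

Fix distinct numbers $p_v\in(0,1)$ for $v\in(S\cup S')\setminus\{v_0,v_1\}$.
For $h>0$, put $p_{v_0}=h$, $p_{v_1}=1-h$ and $I_v=[p_v-4h,p_v+4h]\cap[0,1]$.
We take $h$ so small that these intervals are disjoint, have total length at most $1/2$, and have length $8h$ for $v\ne v_0,v_1$.
Let $\lambda'$ be the uniform law on their complement in $[0,1]$.
Consider the two disjoint boxes of patches
\[
Q=\prod_{v\in S}I_v,\qquad Q'=\prod_{v\in S}I_{v+s\mathbf e},
\]
and let $\mathcal G$ be the set of images with no patch in $Q\cup Q'$.

\paragraph{An image distribution with uniform patches.}
Define a measure $\sigma_0$ of mass $\lambda(Q)=\lambda(Q')$ as follows.
The patch $x_S$ is uniform on $Q$, the pixels in $S'\setminus S$ are the copies
\[
x_{v+k\mathbf e}=x_v-p_v+p_{v+k\mathbf e}\qquad(v\in S\setminus S'),
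\]
and all other pixels are independent with law $\lambda'$.
Its marginals on $S$ and $S'$ have densities $\I_Q$ and $\I_{Q'}$.
Any other patch contains a $\lambda'$-distributed pixel and does not contain a pixel together with its copy.
Its marginal therefore vanishes on $Q\cup Q'$ and has density $O(h)$.

Let $\sigma_i$ be the translates of $\sigma_0$, and put $\kappa=\lambda|_{\mathcal G^c}-\sum_i\sigma_i$.
Every patch marginal of $\lambda|_{\mathcal G^c}$ has density $1$ on $Q\cup Q'$ and $O(h)$ elsewhere.
Thus every patch marginal of $\kappa$ vanishes on $Q\cup Q'$ and has density $O(h)$.

Let $R_v$ be the operator on signed measures that replaces pixel $v$ by an independent sample of $\lambda'$.
These operators commute, and
\[
\kappa=\sum_{U\subset V}\ \prod_{v\in U}(\mathrm{Id}-R_v)\prod_{v\notin U}R_v\,\kappa.
\]
The term indexed by $U$ has zero marginal on every patch that does not contain $U$.
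Keeping only the terms in which $U$ is empty or a face, we obtain a signed measure $\kappa'$ with the same patch marginals as $\kappa$.
It is a linear combination, with coefficients independent of $h$, of the measures $\kappa_T\otimes(\lambda')^{V\setminus T}$, where $T$ is empty or a face.
Each of them has density $O(h)$.
Each also vanishes outside $\mathcal G$, because a patch either equals $T$ or contains a $\lambda'$-distributed pixel.
We now fix $h$ so small that $\lambda|_{\mathcal G}+\kappa'\ge0$.
Then
\[
\mu_0=(\lambda|_{\mathcal G}+\kappa')+\sum_{i\in\T}\sigma_i
\]
is a probability measure with uniform patch marginals.
Its components are concentrated on disjoint sets, which are distinguished by the presence and position of a patch in $Q$.

\paragraph{The training data.}
We use the coordinates
\[
\beta=\tfrac12(x_{v_0}+x_{v_1}-1),\qquad t_v=x_v-p_v-\beta,\qquad\xi=t_{v_1}=-t_{v_0}.
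\]
Adding a constant to $x$ does not change any $t_v$.
Under $\sigma_0$, we have $t_{v+k\mathbf e}=t_v$ for $v\in S\setminus S'$.
Put $\rho=h/8$ and call a sample of $\sigma_0$ \emph{active} if
\[
|\beta|\le h/2,\qquad\|t_S\|_\infty\le h/2,\qquad|t_a|\le\rho.
\]
In the coordinates $\beta$, $\xi$ and $t_v$, $v\in S\setminus\{v_0,v_1\}$, the active samples are uniformly distributed on a box.

For a measurable $w:\R\to(-\rho,\rho)$, define a random image $x[w]$ from a sample $x[0]\sim\mu_0$.
If $x[0]$ is an active sample of $\sigma_0$, change only pixel $b$, so that the new $t_b\in[-\rho,\rho]$ solves
\[
t_b+w(\xi)(1-|t_b|/\rho)=t_a.
\]
Treat the translates $\sigma_i$ in the same way, and leave all other samples unchanged.
The displacement $\Delta=t_a-t_b$ lies between $0$ and $w(\xi)$. We set $\Delta=0$ for unchanged samples.
Given the coordinates other than $t_a$, the new $t_b$ has density
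\begin{equation}
\frac1{2\rho}\Big(1-\frac{w(\xi)}\rho\sgn t_b\Big).
\label{eq:density}
\end{equation}
In particular, $\E|\Delta|=c_0\int_{-h/2}^{h/2}|w|$ with $c_0>0$ independent of $w$.
No patch contains both $a$ and $b$, so the patch marginals of $x[w]$ are affine in $w$.

Let $\delta_l=2^{-l}$.
For $l\ge l_0$, choose disjoint intervals $J_l\subset[-h/2,h/2]$ whose lengths are multiples of $\delta_l$ and at least $c/l^2$.
Set
\[
w(\xi)=\frac{\delta_l}{32\pi}\sin\frac{2\pi(\xi-\min J_l)}{\delta_l}\quad\text{on }J_l,
\]
and $w=0$ elsewhere.
Then $w$ is $\frac1{16}$-Lipschitz, and $|w|\le\rho/4$ if $l_0$ is large.
Moreover, $m_l\coloneqq\int_{J_l}|w|\ge c\delta_l/l^2$.

Put $z=x[w]$ and $z'=x[-3w]$.
We take $\overline z=\widehat z=z$, and an independent coin sets $\overline y=z$ with probability $3/4$ and $\overline y=z'$ otherwise.
By affinity, all patches of $\overline y$ are uniform.
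The observation $z$ determines its component and $t_a$, and hence $x[0]$ and $z'$.
For every reconstruction $X$, the triangle inequality gives
\begin{equation}
n\Loss(X)=\E\big[\tfrac34\|X-z\|_1+\tfrac14\|X-z'\|_1\big]\ge\tfrac12\E\|X-z\|_1+\tfrac14\E\|z-z'\|_1.
\label{eq:loss}
\end{equation}
Equality holds if $X\in\{z,x[0]\}$, because $x[0]$ lies on the segment from $z$ to $z'$.

\paragraph{The gain from a small mismatch.}
Consider the reconstruction $X^l=x[w\I_{J_l}]$.
Since $w$ has mean zero on each period, every $2$-Lipschitz function $\psi$ satisfies $|\int_{J_l}\psi w|\le2\delta_lm_l$.
A $1$-Lipschitz patch function is $2$-Lipschitz in $\xi$ when the other coordinates are fixed.
Hence \eqref{eq:density}, Kantorovich duality and the equality case of~\eqref{eq:loss} give
\begin{equation}
\W(X^l)\le C_2\delta_lm_l,\qquad\Loss(X^l)=\Loss(x[0])-c_2m_l,
\label{eq:gain}
\end{equation}
where $c_2=c_0/(2n)$.

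\paragraph{A dual certificate.}
We show that every reconstruction satisfies
\begin{equation}
\Loss(X)\ge\Loss(x[0])-C\sqrt{\W(X)}.
\label{eq:certificate}
\end{equation}
Write $[t]_\rho=\max\{-\rho,\min\{t,\rho\}\}$ and $\chi(t)=\min\{1,(2-2\|t\|_\infty/h)^+\}$.
Define
\[
H_0(x)=\chi(t_{S'})[t_b]_\rho-\chi(t_S)[t_a]_\rho,
\]
and let $H_i$ and $\xi_i$ be the translates of $H_0$ and $\xi$.
All $H_i$ vanish at $x[0]$.
If $z$ comes from an active sample of $\sigma_i$, then $H_i(z)=-\Delta$. All other values $H_j(z)$ vanish.
Here we use that $\chi(t_S)>0$ and $x\in[0,1]^V$ force $|\beta|<2h$, and hence $|x_v-p_v|<3h$ on $S$. The same holds for $S'$.

Almost everywhere, the partial derivatives of $H_0$ obey the following bounds in absolute value.
In the pixels $a$ and $b$, they are at most $1$, because the cutoffs do not depend on $t_a$ or $t_b$ within $[-\rho,\rho]$.
In $v_0$ and $v_1$, the two truncations contribute terms of opposite signs and size at most $1/2$, so the bound is $1/2+2\rho/h=3/4$.
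In all other pixels, the bound is $4\rho/h=1/2$.
Furthermore, the derivative of $H_i$ in pixel $v+i$ vanishes unless $v\in S\cup S'$ and $x_{v+i}\in I_v$.
The intervals $I_v$ are disjoint, so at most one $H_i$ has a nonzero derivative in any given pixel.
For constants $|\varsigma_i|\le1$, the function $\sum_i\varsigma_iH_i$ thus has slope at most $1$ in every pixel.
The slope is at most $3/4$ while the value of that pixel lies in $I_{v_0}\cup I_{v_1}$.

For $0<\tau\le1$, put $\varsigma_i(x)=[w(\xi_i(x))]_\tau/\tau$ and $\Psi=\sum_i\varsigma_iH_i$.
We claim that
\begin{equation}
\Psi(x)\le\|x-z\|_1-|\Delta|+4\tau\qquad\text{for all }x\in[0,1]^V.
\label{eq:pointwise}
\end{equation}
Freeze the coefficients $\varsigma_i$ at $x$, and move from $z$ to $x$ one pixel at a time.
If $\Delta=0$, the slope bound gives~\eqref{eq:pointwise}.
Otherwise $z$ comes from an active sample of some $\sigma_i$.
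One of the pixels $v_0+i$ and $v_1+i$ moves by at least $|\xi_i(x)-\xi_i(z)|$, and it stays in its interval for the first $h$ units.
Therefore
\[
\Psi(x)\le-\varsigma_i(x)\Delta+\|x-z\|_1-\tfrac14\min\{h,|\xi_i(x)-\xi_i(z)|\}.
\]
Let $w_z=w(\xi_i(z))$ and $w_x=w(\xi_i(x))$.
If $|w_z|\le2\tau$, then $2|\Delta|\le4\tau$.
If $|w_z|>2\tau$ and $|w_x-w_z|\le|w_z|/2$, then $\varsigma_i(x)=\sgn\Delta$.
In the remaining case, $|\xi_i(x)-\xi_i(z)|\ge8|w_z|\ge8|\Delta|$ and $h\ge8|\Delta|$, so the last term subtracts at least $2|\Delta|$.
Each case yields~\eqref{eq:pointwise}.

Since $v_0,v_1\in S\cap S'$, we can write $\Psi(x)=\sum_if(P_ix)$, where $f$ is $C/\tau$-Lipschitz on $\R^{S_0}$ and invariant under the addition of constants.
Thus $f$ is a $C/\tau$-Lipschitz function of the features.
As $\Psi(x[0])=0$ and $x[0]$ has uniform patches, $\E\Psi(X)\ge-C\W(X)/\tau$.
Combining this with~\eqref{eq:pointwise} and~\eqref{eq:loss}, we obtain
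\[
\Loss(X)\ge\Loss(x[0])-C(\tau+\W(X)/\tau).
\]
Since $\W$ is bounded, optimizing over $\tau\in(0,1]$ proves~\eqref{eq:certificate}.
In particular, $\Loss^\circ=\Loss(x[0])$.

\paragraph{Choice of the scale.}
Given $\alpha$, take the smallest $l\ge l_0$ with $C_2\delta_l\le c_2\alpha/2$.
Then $m_l\ge c\alpha/\log^2(2/\alpha)$.
Comparing $X_\alpha$ with $X^l$ and using~\eqref{eq:gain}, we find
\[
\alpha\Loss(X_\alpha)\le\alpha\Loss^\circ-\tfrac12c_2\alpha m_l.
\]
This is the asserted bound on $\Loss^\circ-\Loss(X_\alpha)$, and~\eqref{eq:certificate} turns it into the bound on $\W(X_\alpha)$.
\end{proof}

\section{Conclusion}
For injective features, the patch-based Wasserstein loss is an exact penalty when the patches are disjoint.
When they overlap, it can fail to be exact for every positive balance parameter, but at fixed image size the failure is only of order $\alpha^{2+o(1)}$.
Small errors in the patch statistics can be repaired at a cost per pixel that is independent of the image size, with an exponent that is independent of the patch size.

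Several points remain open.
For $d\ge2$, we have only located the best size-independent repair exponent between $1/(d+1)$ and $1/2$, and we do not reach the endpoint exponents.
The upper bounds are proved for periodic images and features that retain the mean.
Their constants come from the removal lemma and are too large for numerical use.
Finally, we have not addressed finite patch samples or the restriction to gradient flows with task-dependent data fidelity terms.

\end{document}
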